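\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Filter}{\textup{\textsc{Filter}}}
\newcommand{\Denoise}{\textup{\textsc{Denoise}}}
\newcommand{\Greedy}{\textup{\textsc{Greedy}}}
\newcommand{\Trim}{\textup{\textsc{Trim}}}

\title{A Short Proof for Clustering Bounded Covariance Mixtures\\ Under Optimal Separation}
\author{Claude}
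\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of clustering samples from a mixture $\sum_{i=1}^k w_iP_i$ on $\R^d$ with weights $w_i\ge\alpha$ and covariances $\Sigma_i\preceq\sigma_i^2I_d$, where only $\alpha$ is known. Diakonikolas, Kane, Lee and Pittas showed that mean separation of order $(\sigma_i+\sigma_j)/\sqrt\alpha$ suffices to compute an accurate refinement of the true clustering in polynomial time, even if $0.01\alpha n$ of the $n$ samples are corrupted. We give a simpler proof of their theorem.
\begin{itemize}[leftmargin=*]
\item The proof is self-contained. It needs no convex program, no enumeration of variances, and no black box for list-decodable or robust mean estimation.
\item Every guarantee holds with its original constant. In addition, the algorithm is deterministic, and the sample size loses its factor of $\log d$.
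\end{itemize}
The main idea is to denoise each sample separately. One run of a spectral filter produces a sequence of low-dimensional projections, and each sample follows its own projections until they first jump too far. This moves $99\%$ of every cluster to within $O(\sigma_i/\sqrt\alpha)$ of its mean, after which centers can be chosen greedily.
\end{abstract}

\section{Introduction}

In mixture clustering we receive $n$ samples from $D=\sum_{i=1}^kw_iP_i$ and must group them by the component that generated them. This paper is about the heavy-tailed case, in which $P_i$ has mean $\mu_i$ and we assume only that its covariance is at most $\sigma_i^2I_d$. If every weight is at least $\alpha$, efficient clustering is possible when the means are at distance $\gg\max_i\sigma_i/\sqrt\alpha$ from each other \cite{DKKLT22}. Diakonikolas, Kane, Lee and Pittas \cite{DKLP23} weakened this requirement to the fine-grained condition $\|\mu_i-\mu_j\|\gg(\sigma_i+\sigma_j)/\sqrt\alpha$, under which two narrow components may be close even if a third one is wide.

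\paragraph{Motivation: Handling all scales at once}
The difficulty is that the $\sigma_i$ are unknown and may be of very different sizes. The algorithm of \cite{DKLP23} enumerates polynomially many scales and calls a list-decodable mean estimator at each. It tests the resulting candidates with a convex program involving a Ky Fan norm, whose soundness is proved by induction over the scales. Two further pruning procedures then make the output sets large and well separated. This suggests a question:
\begin{quote}
\emph{Can one locate every component at its own scale without generating and testing candidates scale by scale?}
\end{quote}

\paragraph{Summary of contributions}
We show that one can, using only eigenvectors and distances. This gives a different algorithm with all the guarantees of the main theorem of \cite{DKLP23} and a much shorter analysis. Beyond elementary linear algebra, we use only the Markov and Chernoff inequalities.

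\subsection{Our results}

Let $S_i$ be the set of samples drawn from $P_i$. For a point set $B$, let $\mu_B$ be its mean and $\sigma_B^2$ the top eigenvalue of its covariance matrix. We begin with equal weights, where the clusters themselves can be recovered (compare \cite[Theorem 1.1]{DKLP23}).

\begin{theorem}[Uniform weights]\label{thm:uniform}
Let $C$ be a large absolute constant. Suppose that $w_i=1/k$ for all $i$, that $\alpha\in[0.6/k,1/k]$, and that $\|\mu_i-\mu_j\|>C(\sigma_i+\sigma_j)/\sqrt\alpha$ for $i\ne j$. Given $\alpha$ and $n\ge C(d+\log(1/(\alpha\delta)))/\alpha^2$ samples, Algorithm~\ref{alg:main} runs in polynomial time. With probability at least $1-\delta$ it returns exactly $k$ disjoint sets, which can be ordered so that $|S_i\triangle B_i|\le0.045n/k$ and $\|\mu_{B_i}-\mu_i\|=O(\sigma_i)$.
\end{theorem}

With unequal weights, a heavy component may itself look like several separated components. The goal introduced in \cite{DKLP23} therefore allows a cluster to be returned in pieces.

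\begin{definition}[Accurate refinement]\label{def:ref}
Disjoint sets $B_1,\dots,B_m$ form a \emph{$c$-accurate refinement} of $S_1,\dots,S_k$ if each has at least $0.92\alpha n$ points and there is a partition $H_1,\dots,H_k$ of $[m]$ for which the unions $\cB_i=\bigcup_{j\in H_i}B_j$ satisfy:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $|S_i\setminus\cB_i|\le0.045|S_i|$ for all $i$;
\item $|\cB_i\setminus S_i|\le0.03\alpha n$ for all $i$;
\item $\|\mu_{B_j}-\mu_i\|\le c\,\sigma_i\sqrt{|S_i|/|B_j|}$ whenever $j\in H_i$;
\item $\|\mu_{B_j}-\mu_{B_{j'}}\|>366\,c\,(\sigma_{B_j}+\sigma_{B_{j'}})/\sqrt\alpha$ whenever $j\ne j'$.
\end{enumerate}
In particular, $m\le1/(0.92\alpha)$ and the sets cover at least $0.95n$ points.
\end{definition}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For any weights $w_i\ge\alpha$ and separation $\gg(\sigma_i+\sigma_j)/\sqrt\alpha$, Algorithm~\ref{alg:main} computes an accurate refinement in polynomial time, with probability $1-\delta$, from $O((d+\log(1/(\alpha\delta)))/\alpha^2)$ samples of which a $0.01\alpha$ fraction may be corrupted.
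\end{theorem}

\subsection{Technical overview}

Put $\rho_i=\sigma_i/\sqrt\alpha$. In dimension $O(1/\alpha)$, most of cluster $i$ lies within $O(\rho_i)$ of $\mu_i$, and a greedy choice of small dense balls finds every cluster. We reduce to this situation.

We repeatedly downweight points according to their leverage in the top $q=O(1/\alpha)$ principal directions. This filter needs a variance bound only to decide when to stop, so we run it to the end. Its $q$-th eigenvalue defines a length scale $s$, and we record the current principal subspace whenever $s$ halves. As long as $s\gtrsim\rho_i$, cluster $i$ keeps half of its weight, which forces the subspace to pass within $O(s)$ of $\mu_i$. All but an $O(\rho_i^2/s^2)$ fraction of the cluster then projects to within $O(s)$ of $\mu_i$.

These exceptional fractions form a geometric series. Hence $99\%$ of the cluster has accurate projections at \emph{all} scales down to $\rho_i$. We let each point follow its projections until one step is much longer than the current scale. A typical point of cluster $i$ does not stop before scale $\rho_i$, and its later steps have total length $O(\rho_i)$. Thus it ends near $\mu_i$, although $\sigma_i$ is never estimated.

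Greedy selection on the denoised points gives $O(1/\alpha)$ centers, one of them near each $\mu_i$. Others may be spurious, created by the badly denoised points. We therefore project the original data onto the span of the centers and select again. Now every center has a large Voronoi cell in the original data, which rules out spurious centers and small cells together.

Finally we trim each cell, using the same filter with $q=1$. To separate the outputs, we delete a center whenever its trimmed cell is wide compared with its distance to another one. The last center of a cluster has a narrow trimmed cell and is never deleted.

\subsection{Related work}

\paragraph{Mixture models}
The closest work is \cite{DKLP23}. Its main theorem has since been applied as a black box \cite{AZ26}, and we know of no other proof. We take from \cite{DKLP23} the plan of the last stage: filter the Voronoi cells and prune centers, while keeping one center per cluster. Our one-sided deletion rule avoids the case analysis used there. Our proof of item (b) is different for a further reason: the corresponding bound for untrimmed cells, asserted in \cite[Lemma 5.1]{DKLP23}, can fail (Appendix~\ref{app:example}). Clustering after a projection that preserves the means goes back to \cite{VW02}, and clustering from a short list of candidate means is the approach of \cite{DKKLT22}. The greedy rule is a classical one from facility location and metric nets \cite{Ple87,MP03,CDG06}.

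\paragraph{Robust statistics and list-decodable learning}
Filtering originates in \cite{DKKLMS16}; see \cite{DK23} for the soft rank-one version. Our rank-$q$ filter uses the scores and the update of the SIFT algorithm \cite{DKKLT21}, which locates a mean outside a low-dimensional subspace when $\sigma$ is known. We give a short analysis that covers both ranks. Our stopping rule is a form of Lepski's method \cite{Lep91}, which has been used to adapt a single robust mean estimate to an unknown variance \cite[Appendix D]{DKPP22}. What appears to be new is its application to each sample along one run of the filter. Lemma~\ref{lem:sample} follows the idea of \cite[Proposition 1.1]{CSV17}, which selects samples one at a time with a barrier potential in the style of \cite{BSS12,SV13}. It replaces the stability theorem of \cite{DKP20} used in \cite{DKLP23}.

\subsection{Organization}

After the preliminaries in Section~\ref{sec:prelim}, Section~\ref{sec:main} presents the algorithm and reduces its guarantees to a deterministic statement. Sections~\ref{sec:denoise}, \ref{sec:greedy} and \ref{sec:cells} treat the three subroutines, and Section~\ref{sec:overall} completes the proof.

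\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Point sets are multisets, and $\|\cdot\|$ is the Euclidean or operator norm. For weights $w_x$ on points we write $w(A)=\sum_{x\in A}w_x$. Given a data set $T$ and a list $L$ of centers, the \emph{Voronoi cell} $A_y$ of $y\in L$ consists of the points of $T$ nearest to $y$, with ties broken arbitrarily. We work in exact real arithmetic and count a symmetric eigendecomposition as a polynomial-time operation.

\subsection{Deterministic conditions and useful facts}

\begin{definition}[Bounded set]
A nonempty set $G$ is \emph{$(\mu,\sigma)$-bounded} if $\sum_{x\in G}\ip v{x-\mu}^2\le\sigma^2|G|$ for every unit vector $v$. For example, every nonempty $B$ is $(\mu_B,\sigma_B)$-bounded.
\end{definition}

The next two facts are Markov's inequality and the triangle inequality in weighted $\ell_2$.

\begin{fact}\label{fact:markov}
Let $G$ be $(\mu,\sigma)$-bounded and $t>0$. If $\Pi$ is a linear orthogonal projection of rank at most $p$, then at most $|G|/t^2$ points of $G$ have $\|\Pi(x-\mu)\|>t\sigma\sqrt p$. In particular, for any vector $u$, at most $|G|/t^2$ points of $G$ have $\ip u{x-\mu}>t\sigma\|u\|$.
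\end{fact}

\begin{fact}\label{fact:triangle}
Let $G$ be $(\mu,\sigma)$-bounded. For any weights $w_x\in[0,1]$, point $a$ and unit vector $v$,
\[
\sqrt{w(G)}\,|\ip v{\mu-a}|\le\sigma\sqrt{|G|}+\Big(\sum_{x\in G}w_x\ip v{x-a}^2\Big)^{1/2}.
\]
\end{fact}

Samples become bounded after a few deletions. The proof is in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
Let $\eta,\delta\in(0,1)$, and draw $N\ge5(d+\log(1/\delta))/\eta$ independent samples from a distribution with mean $\mu$ and covariance at most $\sigma^2I_d$. With probability at least $1-\delta$, one can discard at most $\eta N$ of them so that the rest satisfy $\sum(x-\mu)(x-\mu)^\top\preceq10\sigma^2NI_d$.
\end{lemma}

\section{Main algorithm and result}\label{sec:main}

\begin{algorithm}[H]
\caption{Clustering by pointwise denoising}\label{alg:main}
\textbf{Input}: A set $T$ of $n$ points and $\alpha\in(0,1]$. The constant $\kappa$ sets the separation of the output.\\
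\textbf{Output}: Disjoint subsets of $T$.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $(\hat x)_{x\in T}\gets\Denoise(T)$. \hfill(Section~\ref{sec:denoise})
\item $L_0\gets\Greedy((\hat x)_{x\in T})$. \hfill(Section~\ref{sec:greedy})
\item\label{line:L} $L\gets\Greedy((\Pi x)_{x\in T})$, where $\Pi$ is the orthogonal projection onto the span of $L_0$.
\item\label{line:cells} For each $y\in L$, compute its Voronoi cell $A_y\subseteq T$ and $B_y\gets\Trim(A_y)$. \hfill(Section~\ref{sec:cells})
\item\label{line:delete} If there are distinct $y,y'\in L$ with $\|\mu_{B_y}-\mu_{B_{y'}}\|\le2\kappa\sigma_{B_y}/\sqrt\alpha$, delete one such $y$ from $L$ and go back to Line~\ref{line:cells}. Otherwise output $(B_y)_{y\in L}$.
\end{enumerate}
\end{algorithm}

The following is the guarantee of \cite[Theorem 3.1]{DKLP23}, with $d$ in place of $d\log d$ and with an explicit range for $c$.

\begin{theorem}[Main result]\label{thm:main}
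Fix any constant $c\ge50$, let $C$ be a large absolute constant, and let $\delta\in(0,1)$. Let $D=\sum_{i=1}^kw_iP_i$, where $w_i\ge\alpha$ and $P_i$ has mean $\mu_i$ and covariance at most $\sigma_i^2I_d$. Suppose that
\[
\|\mu_i-\mu_j\|>591\,c^2(\sigma_i+\sigma_j)/\sqrt\alpha\qquad\text{for all }i\neq j.
\]
Draw $n\ge C(d+\log(1/(\alpha\delta)))/\alpha^2$ independent samples, and let $S_i$ be those from $P_i$. An adversary who sees the samples replaces at most $0.01\alpha n$ of them by arbitrary points, producing $T$. On input $T$ and $\alpha$, Algorithm~\ref{alg:main} with $\kappa=366c$ takes time $\poly(nd/\alpha)$. With probability at least $1-\delta$, its output is a $c$-accurate refinement of $S_1,\dots,S_k$.
\end{theorem}

Theorems~\ref{thm:uniform} and \ref{thm:main} both follow from a statement about a fixed point set.

\begin{theorem}[Deterministic version]\label{thm:det}
Let $\kappa\ge10^4$. Let $G_1,\dots,G_k$ be disjoint subsets of $T$ that cover all but $0.011\alpha n$ of its $n$ points. Suppose that $G_i$ is $(\mu_i,\sigma_i)$-bounded, that $|G_i|\ge0.98\alpha n$, and that $\|\mu_i-\mu_j\|>20\kappa(\sigma_i+\sigma_j)/\sqrt\alpha$ for $i\ne j$. Then Algorithm~\ref{alg:main} returns, in time $\poly(nd/\alpha)$, disjoint sets $B_y$ of size at least $0.94\alpha n$. Its final list has a partition into nonempty sets $H_1,\dots,H_k$ such that, with $\cB_i=\bigcup_{y\in H_i}B_y$:
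\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $|G_i\setminus\cB_i|\le0.034|G_i|$ for all $i$;
\item $|\cB_i\cap\bigcup_{j\ne i}G_j|\le0.002\alpha n$ for all $i$;
\item $\|\mu_{B_y}-\mu_i\|\le6\sigma_i\sqrt{|G_i|/|B_y|}$ whenever $y\in H_i$;
\item $\|\mu_{B_y}-\mu_{B_{y'}}\|>\kappa(\sigma_{B_y}+\sigma_{B_{y'}})/\sqrt\alpha$ whenever $y\ne y'$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon=10^{-4}$, and note that $k\le1/\alpha$. By the Chernoff bound, $|S_i|=(1\pm\epsilon)w_in$ for all $i$, except with probability $\delta/2$. Condition on the component labels, and apply Lemma~\ref{lem:sample} to each $S_i$ with $\eta=\epsilon\alpha$ and failure probability $\alpha\delta/2$. All of these events hold with probability at least $1-\delta$.

Let $G_i$ consist of the points of $S_i$ that are neither discarded by the lemma nor replaced by the adversary. At most $(\epsilon+0.01)\alpha n$ points of $T$ lie in no $G_i$, and
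\[
|S_i\setminus G_i|\le\epsilon|S_i|+0.01\alpha n\le0.011|S_i|.
\]
Hence $|G_i|\ge0.98\alpha n$ and $G_i$ is $(\mu_i,4\sigma_i)$-bounded. Since $591c^2\ge80\kappa$ for $c\ge50$, Theorem~\ref{thm:det} applies with $4\sigma_i$ in place of $\sigma_i$. Its four conclusions give those of Definition~\ref{def:ref}, because $0.011+0.034=0.045$, $0.011+0.002\le0.03$, $6\cdot4\le c$ and $\kappa=366c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take $c=50$. With no adversary, the preceding proof gives $|S_i\setminus\cB_i|\le(\epsilon+0.034)|S_i|$ and $|\cB_i\setminus S_i|\le(\epsilon+0.002)\alpha n$. So $|S_i\triangle\cB_i|\le0.045n/k$ and $|\cB_i|\le1.01n/k$. Each output set has at least $0.94\cdot0.6\,n/k>0.56n/k$ points, so $\cB_i$ is a single output set. By (c), its mean is within $O(\sigma_i)$ of $\mu_i$.
\end{proof}

\section{Pointwise denoising via filtering}\label{sec:denoise}

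By appending zero coordinates, we assume from now on that $d\ge\lceil5/\alpha\rceil$.

The procedure $\Filter(A,q)$ maintains weights on $A$, starting from $w_x=1$. In each \emph{state} it computes the weighted mean $a$ (set to $0$ if all weights vanish) and the matrix
\[
M=\sum_{x\in A}w_x(x-a)(x-a)^\top,
\]
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_1,v_2,\dots$. It stops if $\lambda_q=0$. Otherwise it takes the \emph{step}
\[
w_x\gets w_x\Big(1-\frac{\tau(x)}{\tau_{\max}}\Big),\qquad\text{where}\quad
\tau(x)=\sum_{\ell=1}^q\frac{\ip{v_\ell}{x-a}^2}{\lambda_\ell},\quad \tau_{\max}=\max_{x:\,w_x>0}\tau(x).
\]
Each step sets another weight to zero, so there are at most $|A|$ steps.

\begin{lemma}[One step of the filter]\label{lem:filter}
Let $G$ be $(\mu,\sigma)$-bounded. Of the weight removed in a step of $\Filter(A,q)$, the fraction taken from $A\cap G$ is at most
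\[
\frac{\sigma^2|G|}{\lambda_q}+\frac{w(A\setminus G)}{q\,w(A)}.
\]
\end{lemma}

\begin{proof}
Let $E=A\cap G$; we may assume $w(E)>0$. Use the inner product $\ip fg_w=\sum_{x\in A}w_xf(x)g(x)$. The functions $f_\ell(x)=\ip{v_\ell}{x-a}/\sqrt{\lambda_\ell}$ for $\ell\le q$, together with the constant $w(A)^{-1/2}$, are orthonormal. So the fraction in question is $\frac1q\sum_\ell\sum_{x\in E}w_xf_\ell(x)^2$. A variance is at most the second moment about any value, so
\[
\sum_{x\in E}w_xf_\ell(x)^2-\frac{\ip{f_\ell}{\mathbf 1_E}_w^2}{w(E)}\le\sum_{x\in E}w_x\big(f_\ell(x)-f_\ell(\mu)\big)^2\le\frac{\sigma^2|G|}{\lambda_q}.
\]
Average over $\ell$ and apply Bessel's inequality, $\sum_\ell\ip{f_\ell}{\mathbf 1_E}_w^2\le w(E)-w(E)^2/w(A)$.
\end{proof}

\begin{algorithm}[H]
\caption{$\Denoise(T)$}
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Run $\Filter(T,q)$ with $q=\lceil5/\alpha\rceil$. To each state associate the scale $s=\sqrt{\lambda_q/(\alpha n)}$ and the orthogonal projection $\pi$ onto the affine subspace $a+\mathrm{span}(v_1,\dots,v_q)$.
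\item Record the first state, and then each state whose scale is at most half the last recorded scale. Call the records $(s_0,\pi_0),\dots,(s_h,\pi_h)$. The final state is recorded, so $s_h=0$.
\item For each $x\in T$, return $\hat x=\pi_j(x)$, where $j$ is the first index with $\|\pi_{j+1}(x)-\pi_j(x)\|>34s_j$, or $j=h$ if there is none.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Denoising]\label{prop:denoise}
Let $G\subseteq T$ be $(\mu,\sigma)$-bounded with $|G|\ge0.98\alpha n$, and let $\rho=\sigma/\sqrt\alpha$. Then at least $99\%$ of the points $x\in G$ satisfy $\|\hat x-\mu\|\le340\rho$.
\end{proposition}

\begin{proof}
Let $J$ be the first index with $s_J\le4\rho$. For $j\le J$ put $\bar s_j=\max(s_j,4\rho)$. Since recorded scales at least halve, $\bar s_j\ge2^{J-j+1}\rho$.

\emph{The subspaces pass near $\mu$.} Every state before record $J$ has scale greater than $2\rho$, that is, $\lambda_q>4\sigma^2n$. By Lemma~\ref{lem:filter}, the share of $G$ in the step from such a state is at most $|G|/(4n)+\alpha/5\le|G|/(2n)$. The total weight removed is at most $n$, so $w(G)\ge|G|/2$ at every record $j\le J$. At that record, a unit vector $v$ orthogonal to $v_1,\dots,v_q$ has $v^\top Mv\le\lambda_q=\alpha ns_j^2$. Fact~\ref{fact:triangle}, in the direction of $\mu-\pi_j(\mu)$, gives
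\[
\|\pi_j(\mu)-\mu\|\le\sqrt2\,\sigma+\sqrt{2/0.98}\,s_j\le2\bar s_j.
\]

\emph{Most points are accurate at every record up to $J$.} Apply Fact~\ref{fact:markov} to the linear part of $\pi_j$ with $t=12\cdot2^{J-j}$. As $q\le6/\alpha$, we have $t\sigma\sqrt q\le15\bar s_j$. The exceptional fractions $1/t^2$ sum to at most $\frac1{144}\cdot\frac43<0.01$. So $99\%$ of the points $x\in G$ satisfy
\[
\|\pi_j(x)-\mu\|\le17\bar s_j\qquad\text{for all }j\le J.
\]

\emph{Such a point ends near $\mu$.} For $j<J$ we have $\bar s_{j+1}\le\bar s_j=s_j$, so $\|\pi_{j+1}(x)-\pi_j(x)\|\le34s_j$. Thus $x$ does not stop before index $J$. Any later move from an index $j$ has length at most $34s_j$, and therefore
\[
\|\hat x-\mu\|\le17\bar s_J+34\sum_{j\ge J}s_j\le68\rho+272\rho.\qedhere
\]
\end{proof}

\section{Greedy selection of centers}\label{sec:greedy}

The procedure $\Greedy$ takes $n$ points. For each of them, $z$, let $r(z)$ be the radius of the smallest closed ball around $z$ that contains at least $0.97\alpha n$ of the points. It scans the points in nondecreasing order of $r$, and makes $z$ a center unless an earlier center lies within distance $2r(z)$ of $z$.

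\begin{lemma}\label{lem:greedy}
Each center chosen by $\Greedy$ is the unique nearest center of at least $0.97\alpha n$ input points, so there are at most $1/(0.97\alpha)$ centers. If at least $0.97\alpha n$ input points lie within distance $R$ of a point $\mu$, then some center lies within distance $5R$ of $\mu$.
\end{lemma}

\begin{proof}
Distinct centers satisfy $\|y-y'\|>2\max(r(y),r(y'))$. Hence the points within $r(y)$ of $y$ are strictly closer to $y$ than to $y'$. For the second claim, take an input point $z$ within $R$ of $\mu$. Then $r(z)\le2R$, and some center, possibly $z$ itself, is within $2r(z)$ of $z$.
\end{proof}

The next proposition needs no separation and no assumption on the points outside $G$.

\begin{proposition}[Initial centers]\label{prop:centers}
Each center of the list $L$ in Line~\ref{line:L} is the unique nearest center of at least $0.97\alpha n$ points of $T$. For every $(\mu,\sigma)$-bounded $G\subseteq T$ with $|G|\ge0.98\alpha n$, some center is within $10^4\sigma/\sqrt\alpha$ of $\mu$.
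\end{proposition}

\begin{proof}
For $y\in L$ we have $\|x-y\|^2=\|\Pi x-y\|^2+\|x-\Pi x\|^2$. So $x$ and $\Pi x$ have the same nearest centers, and Lemma~\ref{lem:greedy} gives the first claim.

Let $\rho=\sigma/\sqrt\alpha$, and note that $0.99|G|\ge0.97\alpha n$. By Proposition~\ref{prop:denoise} and Lemma~\ref{lem:greedy}, $L_0$ has a point within $1700\rho$ of $\mu$, so $\|\Pi\mu-\mu\|\le1700\rho$. The rank of $\Pi$ is at most $1/(0.97\alpha)$. By Fact~\ref{fact:markov} with $t=10$, at least $99\%$ of $G$ has $\|\Pi x-\mu\|\le1711\rho$. Now apply Lemma~\ref{lem:greedy} again.
\end{proof}

\section{Trimmed Voronoi cells}\label{sec:cells}

The procedure $\Trim(A)$ runs $\Filter(A,1)$. Among the states with $w(A)\ge|A|-0.015\alpha n$, it chooses one with the least $\lambda_1$ and returns $B=\{x\in A:w_x\ge1/2\}$.

\begin{lemma}[Trimming]\label{lem:trim}
Suppose that $G$ is $(\mu,\sigma)$-bounded, $|A|\ge0.97\alpha n$ and $|A\setminus G|\le0.012\alpha n$. Then $B=\Trim(A)$ satisfies
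\[
|A\setminus B|\le0.03\alpha n,\qquad|B|\sigma_B^2\le20\sigma^2|G|,\qquad\|\mu_B-\mu\|\le6\sigma\sqrt{|G|/|B|}.
\]
\end{lemma}

\begin{proof}
Each point of $A\setminus B$ has lost more than half of its weight, which gives the first bound.

Suppose that every eligible state had $\lambda_1>10\sigma^2|G|$. None of them is final, so the steps from these states remove more than $0.015\alpha n$ weight in total. By Lemma~\ref{lem:filter}, the share of $G$ is at most $0.1+0.012/0.955<0.2$. Then $A\setminus G$ loses more than $0.012\alpha n$ weight, which is impossible. So the chosen state has $\lambda_1\le10\sigma^2|G|$, and $|B|\sigma_B^2\le\max_{\|v\|=1}\sum_{x\in B}\ip v{x-a}^2\le2\lambda_1$.

Finally, $|B|\ge0.94\alpha n$ gives $|B\cap G|\ge0.98|B|$. Fact~\ref{fact:triangle}, with the indicator weights of $B\cap G$ and the point $\mu_B$, yields $\sqrt{0.98|B|}\,\|\mu_B-\mu\|\le(1+\sqrt{20})\sigma\sqrt{|G|}$.
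\end{proof}

From here on we assume the hypotheses of Theorem~\ref{thm:det}. Put $R_i=10^4\sigma_i/\sqrt\alpha$, so that
\begin{equation}\label{eq:sep}
\|\mu_i-\mu_j\|>20(R_i+R_j)\qquad\text{for }i\ne j.
\end{equation}

\begin{lemma}[Far centers attract few points]\label{lem:far}
Let $y,z\in\R^d$ satisfy $\Delta:=\|y-\mu_j\|>R_j$ and $\|z-\mu_j\|\le\Delta/2$. Then all but at most $0.001\alpha|G_j|$ points $x\in G_j$ satisfy $\|x-y\|^2\ge\|x-z\|^2+\Delta^2/2$.
\end{lemma}

\begin{proof}
We have $\|x-y\|^2-\|x-z\|^2=\Delta^2-\|z-\mu_j\|^2-2\ip{y-z}{x-\mu_j}$. By Fact~\ref{fact:markov} with $t=100/\sqrt\alpha$, the inner product is at most $(R_j/100)(3\Delta/2)\le\Delta^2/8$ for all but $10^{-4}\alpha|G_j|$ points.
\end{proof}

For a list $L$, let $H_i=\{y\in L:\|y-\mu_i\|\le2R_i\}$. These sets are disjoint by \eqref{eq:sep}. Call $L$ \emph{valid} if the $H_i$ are nonempty and cover $L$, and each center is the unique nearest center of at least $0.97\alpha n$ points of $T$. As before, $B_y=\Trim(A_y)$ and $\cB_i=\bigcup_{y\in H_i}B_y$.

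\begin{lemma}[Cells of a valid list]\label{lem:valid}
If $L$ is valid, then items \textup{(a)} and \textup{(c)} of Theorem~\ref{thm:det} hold. Moreover, each $y\in H_i$ has $|B_y|\ge0.94\alpha n$ and $\|\mu_{B_y}-\mu_i\|\le R_i$, and if $H_i=\{y\}$ then $\sigma_{B_y}\le5\sigma_i$.
\end{lemma}

\begin{proof}
Let $y\in H_i$ and $j\ne i$. By \eqref{eq:sep}, $\|y-\mu_j\|>4R_j$. Lemma~\ref{lem:far}, with any $z\in H_j$, gives
\begin{equation}\label{eq:cell}
|A_y\cap G_j|\le0.001\alpha|G_j|.
\end{equation}
Summing over $j$ and adding the uncovered points gives $|A_y\setminus G_i|\le0.012\alpha n$. So Lemma~\ref{lem:trim} applies to $A_y$ and $G_i$. It gives $|B_y|\ge0.94\alpha n$ and item (c), and hence $\|\mu_{B_y}-\mu_i\|\le R_i$.

Each cell of a center in $H_i$ contains at least $0.958\alpha n$ points of $G_i$, and loses at most $0.03\alpha n$ points to trimming. There are at most $1/(0.97\alpha)$ other cells, and by \eqref{eq:cell} each contains at most $0.001\alpha|G_i|$ points of $G_i$. Therefore
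\[
|G_i\setminus\cB_i|\le\Big(\frac{0.03}{0.958}+\frac{0.001}{0.97}\Big)|G_i|\le0.034|G_i|.
\]
If $H_i=\{y\}$, this shows $|B_y|\ge0.966|G_i|$, and Lemma~\ref{lem:trim} gives $\sigma_{B_y}\le5\sigma_i$.
\end{proof}

\section{Overall analysis of Algorithm~\ref{alg:main}}\label{sec:overall}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Line~\ref{line:cells} is executed at most $1/(0.97\alpha)$ times. The algorithm thus performs $O(n/\alpha)$ eigendecompositions and polynomially many other operations.

\emph{The initial list is valid.} By Proposition~\ref{prop:centers}, the size condition holds and each $\mu_j$ has a center within distance $R_j$. Suppose that a center $y$ lies in no $H_j$. Then Lemma~\ref{lem:far} gives $|A_y\cap G_j|\le0.001\alpha|G_j|$ for every $j$. So $|A_y|\le0.012\alpha n$, contradicting the size condition.

\emph{Deletions keep it valid.} A deletion preserves the size condition, so we need only check that $y$ is not deleted when $H_i=\{y\}$. Any other center $y'$ then lies in some $H_j$ with $j\ne i$. By Lemma~\ref{lem:valid} and \eqref{eq:sep},
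\[
\|\mu_{B_y}-\mu_{B_{y'}}\|\ge\|\mu_i-\mu_j\|-R_i-R_j\ge\tfrac12\|\mu_i-\mu_j\|>\frac{10\kappa\sigma_i}{\sqrt\alpha}\ge\frac{2\kappa\sigma_{B_y}}{\sqrt\alpha}.
\]
Hence the final list is valid, and Lemma~\ref{lem:valid} gives the size bound and items (a) and (c). Item (d) holds because the test in Line~\ref{line:delete} fails for both $(y,y')$ and $(y',y)$.

\emph{Item \textup{(b)}.} Fix $i$. At termination, every $y\in H_i$ has $\sigma_{B_y}\le5\sigma_i$. If $H_i=\{y\}$, this is part of Lemma~\ref{lem:valid}. Otherwise, another $y'\in H_i$ gives
\[
2\kappa\sigma_{B_y}/\sqrt\alpha<\|\mu_{B_y}-\mu_{B_{y'}}\|\le2R_i\le2\kappa\sigma_i/\sqrt\alpha.
\]
For each $j\ne i$, fix $z_j\in H_j$ and apply Lemma~\ref{lem:far} to the pair $(\mu_i,z_j)$. With at most $0.001\alpha n$ exceptions over all $j$, the points $x\in G_j$ satisfy $\|x-\mu_i\|^2>\|x-z_j\|^2+5R_i^2$.

Suppose that such a point $x$ lies in $B_y$ with $y\in H_i$, and consider the affine function $g(u)=\|u-\mu_i\|^2-\|u-y\|^2$. Since $\|x-y\|\le\|x-z_j\|$, we have $g(x)>5R_i^2$. On the other hand, $g(\mu_{B_y})\le R_i^2$. Thus
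\[
\ip{y-\mu_i}{x-\mu_{B_y}}=\frac{g(x)-g(\mu_{B_y})}2>2R_i^2\ge R_i\|y-\mu_i\|\ge\frac{100}{\sqrt\alpha}\,\sigma_{B_y}\|y-\mu_i\|.
\]
By Fact~\ref{fact:markov} applied to $B_y$, at most $0.001\alpha|B_y|$ of its points satisfy this. Summing over $y\in H_i$ and adding the exceptions gives at most $0.002\alpha n$ points.
\end{proof}

\appendix
\section*{Appendix}

\section{Omitted proof from Section~\ref{sec:prelim}}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The case $\sigma=0$ is trivial, so assume $\mu=0$ and $\sigma=1$. Let $\beta=5/\eta$, so that $N\ge\beta(d+\log(1/\delta))$. For $M\succeq0$ define
\[
\Psi(M)=\min_{u>\|M\|}\Big[u-\beta\log\det\frac{uI-M}{\beta d}\Big].
\]
The bracket tends to infinity at both ends of the range, and at its minimizer $Q=(uI-M)^{-1}$ has trace $1/\beta$. We have $\Psi(0)=\beta d$. Also $\Psi(M)\ge\|M\|/2$, because the subtracted term is at most $\beta d\log(u/(\beta d))\le u/2$.

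Start from $M=0$ and process the samples in order. For the $t$-th sample $x$, let $Z_t=\min(1,2x^\top Qx)$, with $Q$ computed from the current $M$. Discard $x$ if $Z_t=1$, and otherwise add $xx^\top$ to $M$. In the latter case the same $u$ remains admissible, and the determinant is multiplied by $1-x^\top Qx$. So $\Psi$ grows by at most $-\beta\log(1-Z_t/2)\le\beta Z_t$.

Conditionally on the earlier samples, $\E Z_t\le2\tr Q=2/\beta$, and hence $\E e^{Z_t}\le1+2\,\E Z_t\le e^{4/\beta}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_tZ_t\le4N/\beta+\log(1/\delta)\le\eta N.
\]
This bounds the number of discarded samples. It also gives, for the final matrix,
\[
\|M\|\le2\Psi(M)\le2\beta d+2\beta\sum_tZ_t\le8N+2\beta\big(d+\log(1/\delta)\big)\le10N.\qedhere
\]
\end{proof}

\section{Unions of untrimmed cells}\label{app:example}

This example is not needed for the proof. It explains why Section~\ref{sec:overall} does not obtain item (b) from a bound on $\bigcup_{y\in H_i}A_y$, as is done through \cite[Lemma 5.1]{DKLP23}.

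Let $K$ be any large constant and $p=1/\alpha$ an integer, and let $e_0,\dots,e_p$ be orthonormal. Take two clusters of $n/2$ points each, with means $\mu_1=0$ and $\mu_2=K\sqrt p\,e_0$. The first is spread evenly over the points $\pm\sqrt p\,e_\ell$ for $1\le\ell\le p$. A $K^{-4}$ fraction of the second is spread evenly over the points $\mu_2\pm K^2\sqrt p\,e_\ell$, and the rest is at $\mu_2$. Both covariances are at most $I$.

Take $H_1=\{\pm\sqrt p\,e_\ell:1\le\ell\le p\}$ and $H_2=\{\mu_2\}$, so that every center is within $1/\sqrt\alpha$ of its mean. Each displaced point of the second cluster has squared distance $K^4p$ from $\mu_2$, but only $(K^4-K^2+1)p$ from $H_1$. The cells of $H_1$ therefore contain $K^{-4}n/2$ points of the second cluster, which exceeds $0.03\alpha n$ when $\alpha$ is small.

\end{document}
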